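# A Short Proof of the Estimation Guarantees for the Multi-Objective Bradley-Terry Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum likelihood estimation in the *multi-objective Bradley-Terry* (MOBT) model, in which an expert may declare two trajectories incomparable. Drago et al. (2026) bound the Kullback-Leibler (KL) error at every local minimum of the non-convex loss by a statistical term plus a term proportional to the probability of incomparability. We give a short, self-contained proof of this result and of its counterpart for global minima. The key observation is that the loss is convex along every segment ending at a model whose objectives coincide. Hence, a local minimum fits the data at least as well as the expert with its objectives averaged. The proof applies to any number of objectives and improves the statistical term from $N^{-1/2}$ to $(\log N)/N$.

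## 1 Introduction

In *preference-based reinforcement learning* (Wirth et al., 2017), a reward is inferred from an expert's comparisons of trajectories, usually through the model of Bradley and Terry (1952). For linear rewards, the *negative log-likelihood* (NLL) of this model is convex, so local and global minima coincide.

Drago, Mussi, Bianconi, and Metelli (2026) introduced the MOBT model to describe experts who weigh several objectives and may find two trajectories *incomparable*. Its NLL is not convex. Their main estimation result, the pair of theorems in their Section 3.1, bounds the KL error first at a global minimum and then at an arbitrary local minimum. Theirs is the only proof we know of.

That proof compares a local minimum with a rescaled copy of the expert. The loss need not be convex between these two points, so its concave part has to be isolated, linearized, and estimated from the sample. We compare instead with the model obtained by *averaging the expert's objectives*. On the way to this model, the loss has no concave part. The two theorems then become one statement applied to two comparators (Table 1). Related work is discussed in Appendix A.

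| Step | Drago et al. (2026) | This paper |
|---|---|---|
| Comparator | Rescaled expert | Averaged expert |
| Local optimality | Convex-concave splitting, supergradient, linearization | Convexity in one variable |
| Concentration | Uniform deviations, then the frequency of incomparability | One one-sided bound |
| Regularity of the loss | Boundedness and Lipschitz lemmas | One oscillation bound |

*Table 1: Ingredients of the two proofs.*

**Original Contributions.**

- In Section 3.1, we state both guarantees with explicit constants and a faster rate (Theorem 1), and derive the published rates from them. The published bounds omit a dependence on the conflict sensitivity, which we show is necessary for small samples (Proposition 4).
- In Section 3.2, we reduce the theorem to two lemmas. Their proofs (Appendices B and D) use only elementary inequalities, Markov's inequality, and a union bound.

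**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1\in\mathbb R^d$ for the all-ones vector. We set $A:=\mathbf 1\mathbf 1^\top/d$ and $\Pi:=I-A$, so that $\mathbf 1^\top A=\mathbf 1^\top$ and $\Pi A=0$. The notation $\widetilde{\mathcal O}$ hides absolute constants and logarithmic factors.

## 2 Framework for Comparisons

This section recalls the setting of Drago et al. (2026).

**Model.** There are $d\ge2$ objectives. A trajectory $\tau$ has known features $\phi(\tau)\in\mathbb R^k$ and utility $M\phi(\tau)$, where $M\in\mathbb R^{d\times k}$. A pair $(\tau,\tau')$ enters the model only through $x:=\phi(\tau)-\phi(\tau')$. Its label $y\in\{\succ,\prec,\sim,\parallel\}$ expresses one of the two preferences, indifference, or incomparability.

**Definition (MOBT Model).** For $\theta=(M,\alpha,\beta,\gamma)$, the four labels have scores

$$
h_\succ=\tfrac12\mathbf 1^\top Mx,\qquad h_\prec=-\tfrac12\mathbf 1^\top Mx,\qquad h_\sim=\alpha,\qquad h_\parallel=\gamma\|\Pi Mx\|+\beta .
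$$

The label $y$ has probability $e^{-\ell_\theta(x,y)}$, where

$$
\ell_\theta(x,y):=\log\sum_{y'}e^{h_{y'}}-h_y . \tag{1}
$$

The parameter $\gamma$ is the *conflict sensitivity*. The original definition writes $\|\Pi Mx\|$ as $\sqrt d\,\mathrm{std}(Mx)$.

**Assumption (Boundedness).** For some $R,\Lambda\ge1$, every pair satisfies $\|x\|\le\Lambda$, and the expert's parameter $\theta^*=(M^*,\alpha^*,\beta^*,\gamma^*)$ lies in a set

$$
\Theta\subseteq[-R,R]^{d\times k}\times(0,R]\times[-R,0]\times(\underline\gamma_d,R],\qquad \underline\gamma_d:=\frac{(d-2)\sqrt d}{4\sqrt{d-1}} .
$$

**Learning Goal.** Fix any distribution $\mathcal Q$ of trajectory pairs, and let $\mathcal P_\theta$ be the law of a pair drawn from $\mathcal Q$ together with its label. We observe $N$ i.i.d. samples from $\mathcal P_{\theta^*}$, and all expectations refer to this law. The empirical NLL and the error are

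$$
\widehat{\mathcal L}(\theta):=\frac1N\sum_{i=1}^N\ell_\theta(x_i,y_i),\qquad K(\theta):=D_{\mathrm{KL}}(\mathcal P_{\theta^*}\,\|\,\mathcal P_\theta)=\mathbb E[\ell_\theta-\ell_{\theta^*}] .
$$

The learner either minimizes $\widehat{\mathcal L}$ globally over $\Theta$, or fixes $\gamma_0\ge\gamma^*$ and finds a local minimum over

$$
\Theta_{\gamma_0}:=[-R,R]^{d\times k}\times(0,R]\times[-R,0]\times\{\gamma_0\}.
$$

## 3 Estimation Guarantees

In this section, we state the result and relate it to the published bounds. Then, we present the two lemmas behind it.

### 3.1 Global and Local Minima

Let $\Gamma$ be the supremum of $\gamma$ over the learner's domain. Thus, $\gamma^*\le\Gamma\le R$ in the global problem and $\Gamma=\gamma_0$ in the local one. For $\delta\in(0,1)$, define

$$
S:=R\Lambda\sqrt{dk},\qquad B:=2(\sqrt d+3\Gamma)S,\qquad u:=(dk+3)\log N+\log\frac2\delta,\qquad \varepsilon:=B\min\Big\{1,\frac{14u}{N}\Big\}.
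$$

**Theorem 1.** *Let $d\ge2$, $N\ge1$, and $\delta\in(0,1)$. Under the boundedness assumption, each of the following holds with probability at least $1-\delta$.*

*(i) Every global minimum $\widehat\theta$ of $\widehat{\mathcal L}$ over $\Theta$ satisfies $K(\widehat\theta)\le\varepsilon$.*

*(ii) Every local minimum $\widehat\theta$ of $\widehat{\mathcal L}$ over $\Theta_{\gamma_0}$ satisfies*

$$
K(\widehat\theta)\le\varepsilon+2\gamma^*R\Lambda\sqrt{dk}\;\mathcal P_{\theta^*}(\parallel),
$$

*where $\mathcal P_{\theta^*}(\parallel)$ is the marginal probability of the label $\parallel$.*

The non-vanishing term is exactly that of Drago et al. (2026), including the constant $2$ in their proof. Their statistical term is $\widetilde{\mathcal O}(s\,r_N)$, with $s=1$ for global minima and $s=\gamma^*$ for local minima, where

$$
r_N:=R\Lambda d^{3/2}k\sqrt{\frac{\log(2/\delta)}{N}} .
$$

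(Their statements abbreviate the factors $\log(4/\delta)$ and $\log(8/\delta)$ of their proofs to $\log(1/\delta)$.) To compare, let $g:=1+\Gamma/\sqrt d$. Since $\min\{1,v\}\le\sqrt v\min\{1,\sqrt v\}$ for $v\ge0$, we have

$$
\varepsilon=\widetilde{\mathcal O}\left(g\,r_N\min\left\{1,\sqrt{\frac{dk\log(2/\delta)}{N}}\right\}\right). \tag{2}
$$

We draw three conclusions.

First, Equation (2) gives both published bounds, for **all admissible parameters**, once $N\ge(g/s)^2dk\log(2/\delta)$. If $g=\mathcal O(s)$, it gives them for every $N$.

Second, the explicit inequalities in the appendix of Drago et al. rest on lemmas that assume $d\in\{2,3\}$ and $\gamma\le\sqrt d/(2\sqrt{d-1})<1$. In that range, $B=\mathcal O(dR\Lambda\sqrt k)$. The bound $\varepsilon\le B\sqrt{14u/N}$ then recovers those inequalities for **every $N$**, up to an absolute constant.

Third, some condition relating $N$ and $\Gamma$ is unavoidable. If the published bounds are read as holding uniformly over all sample sizes and all admissible parameters, they are false. Proposition 4 exhibits an error of order $\Gamma R/N$, which matches $\varepsilon$ up to a logarithm.

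### 3.2 Reduction to a Comparator

Define the *averaged expert* as

$$
\bar\theta:=(AM^*,\alpha^*,\beta^*,\gamma_0).
$$

Each entry of $AM^*$ is an average of entries of $M^*$, so $\bar\theta\in\Theta_{\gamma_0}$. The first lemma is deterministic and accounts for all of the non-convexity.

**Lemma 2 (Averaged Expert).** *Every local minimum $\widehat\theta$ of $\widehat{\mathcal L}$ over $\Theta_{\gamma_0}$ satisfies $\widehat{\mathcal L}(\widehat\theta)\le\widehat{\mathcal L}(\bar\theta)$. Moreover, $K(\bar\theta)\le\gamma^*S\,\mathcal P_{\theta^*}(\parallel)$.*

The second lemma transfers a comparison from the sample to the population. It concerns the box

$$
\mathcal B:=[-R,R]^{d\times k}\times[0,R]\times[-R,0]\times[0,\Gamma],
$$

which contains $\theta^*$ and the learner's domain.

**Lemma 3 (Fixed Comparator).** *Fix $\theta^\circ\in\mathcal B$. With probability at least $1-\delta$, every $\theta\in\mathcal B$ with $\widehat{\mathcal L}(\theta)\le\widehat{\mathcal L}(\theta^\circ)$ satisfies $K(\theta)\le2K(\theta^\circ)+\varepsilon$.*

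The two parts of Theorem 1 correspond to $\theta^\circ=\theta^*$ and $\theta^\circ=\bar\theta$.

## 4 Discussion and Open Questions

**Non-convexity.** The first claim of Lemma 2 holds, with the same proof, for any comparator in $\Theta_{\gamma_0}$ with $\Pi M=0$. The non-vanishing term can therefore be read as an approximation error: it bounds the cost of describing the expert by a model without conflict. We do not determine whether some local minimum actually incurs an error of this order.

**Downstream Guarantees.** We do not revisit the identifiability and Pareto results of Drago et al. (2026). Their finite-sample Pareto bound scales with the square root of the KL error. Under the assumptions of that bound, Theorem 1 improves its statistical term from $\widetilde{\mathcal O}(N^{-1/4})$ to $\widetilde{\mathcal O}(N^{-1/2})$.

## A Further Related Works

**The MOBT Model.** The model and the form of the guarantees are due to Drago et al. (2026). From their proof, we retain the use of a grid on the parameter box and the control of the loss through its scores. We do not invoke any of their lemmas.

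**Local Minima and Simpler Models.** Shamir (2018) proved that local minima of certain residual networks are no worse than the best linear predictor, and Kawaguchi and Bengio (2018) extended this result. Lemma 2 is in the same spirit, with conflict-free models in place of linear predictors. Using convexity only along segments toward a distinguished point is familiar from star-convex optimization (Nesterov and Polyak, 2006; Lee and Valiant, 2016). Our contribution is the observation that the averaged expert is such a point and that its error gives the required non-vanishing term.

**Fast Rates.** Lemma 3 follows a classical method: bound the second moment of a log-likelihood ratio by a divergence, then apply an exponential inequality. See Wong and Shen (1995), Birgé and Massart (1998), and Kaji (2026) for likelihoods, and van Erven et al. (2015) and Grünwald and Mehta (2020) for general losses. We prove the case we need directly.

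## B Proofs

**Proof of Lemma 2.** Let $\widehat M$ be the matrix of $\widehat\theta$. For $t\in[0,1]$, let $\theta_t:=(1-t)\widehat\theta+t\bar\theta\in\Theta_{\gamma_0}$, with matrix $M_t$. Since $\Pi AM^*=0$,

$$
\|\Pi M_tx\|=(1-t)\,\|\Pi\widehat Mx\| .
$$

Hence, all four scores are affine in $t$. Since log-sum-exp is convex, Equation (1) shows that $t\mapsto\widehat{\mathcal L}(\theta_t)$ is convex on $[0,1]$. Its local minimum at $t=0$ is therefore global, which gives $\widehat{\mathcal L}(\widehat\theta)\le\widehat{\mathcal L}(\bar\theta)$.

Replacing $\theta^*$ by $\bar\theta$ lowers $h_\parallel$ by $\gamma^*\|\Pi M^*x\|\le\gamma^*\|M^*\|_F\Lambda\le\gamma^*S$ and leaves the other scores unchanged. The sum in Equation (1) does not increase, so

$$
\ell_{\bar\theta}(x,y)-\ell_{\theta^*}(x,y)\le\gamma^*S\cdot\mathbb I\{y={\parallel}\}.
$$

Taking expectations proves the second claim. ∎

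**Proof of Lemma 3.** By the oscillation bound (Lemma 5) with $t=1$, the losses of any two points of $\mathcal B$ differ by at most $B$. In particular, $K\le B$ on $\mathcal B$, so we may assume $\varepsilon=14Bu/N$. Call $\theta\in\mathcal B$ *bad* if $K(\theta)>2K(\theta^\circ)+\varepsilon$.

*Second Moment.* For every real $v$,

$$
v^2\le(2+|v|)(e^{-v}-1+v). \tag{3}
$$

For $v\le0$, this follows from $e^{-v}\ge1-v+v^2/2$. For $v\ge0$, the right side minus the left side equals $(1+e^{-v})(v-2\tanh(v/2))\ge0$.

The log-likelihood ratio $X_\theta:=\ell_\theta-\ell_{\theta^*}$ satisfies $\mathbb Ee^{-X_\theta}=1$, $\mathbb EX_\theta=K(\theta)$, and $|X_\theta|\le B$. Since $B\ge4$, Equation (3) gives

$$
\mathbb EX_\theta^2\le(2+B)K(\theta)\le\tfrac32BK(\theta).
$$

*One Bad Point.* Fix a bad $\theta$ and let $Y:=X_\theta-X_{\theta^\circ}=\ell_\theta-\ell_{\theta^\circ}$. Then $|Y|\le B$ and $\mathbb EY^2\le3B\big(K(\theta)+K(\theta^\circ)\big)$. Take $\lambda:=1/(9B)$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get

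$$
\begin{aligned}
\mathbb Ee^{-\lambda Y}&\le1-\lambda\big(K(\theta)-K(\theta^\circ)\big)+\tfrac\lambda3\big(K(\theta)+K(\theta^\circ)\big)\\
&=1-\tfrac{2\lambda}3\big(K(\theta)-2K(\theta^\circ)\big)\le1-\frac{28u}{27N}\le e^{-u/N}.
\end{aligned}
$$

By independence and Markov's inequality,

$$
\mathbb P\Big(\widehat{\mathcal L}(\theta)\le\widehat{\mathcal L}(\theta^\circ)+\frac BN\Big)=\mathbb P\Big(\sum_{i=1}^NY(x_i,y_i)\le B\Big)\le e^{1/9-u}\le\frac{\delta}{N^{dk+3}}. \tag{4}
$$

*All Bad Points.* Cut each side of $\mathcal B$ into $N$ equal parts, obtaining $N^{dk+3}$ cells. Select one bad point from each cell that contains one. This selection does not depend on the data. By Equation (4) and a union bound, with probability at least $1-\delta$, every selected point has empirical NLL greater than $\widehat{\mathcal L}(\theta^\circ)+B/N$. By Lemma 5 with $t=1/N$, the empirical NLL varies by at most $B/N$ within a cell. On this event, every bad $\theta$ therefore satisfies $\widehat{\mathcal L}(\theta)>\widehat{\mathcal L}(\theta^\circ)$. ∎

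**Proof of Theorem 1.** For (i), a global minimum satisfies $\widehat{\mathcal L}(\widehat\theta)\le\widehat{\mathcal L}(\theta^*)$. Apply Lemma 3 with $\theta^\circ=\theta^*$, for which $K(\theta^*)=0$.

For (ii), apply Lemma 3 with $\theta^\circ=\bar\theta$, which does not depend on the data. By Lemma 2, every local minimum then satisfies

$$
K(\widehat\theta)\le2K(\bar\theta)+\varepsilon\le2\gamma^*S\,\mathcal P_{\theta^*}(\parallel)+\varepsilon. \qquad ∎
$$

## C Additional Results

The following example is not used in the proof of Theorem 1. It shows that the dependence of $\varepsilon$ on $\Gamma$ cannot be removed.

**Proposition 4 (Dependence on the Conflict Sensitivity).** *Let $d=2$, $k=\Lambda=1$, $R,\Gamma\ge3$, and $\theta^*=(0,R,0,1)$. Let $x=1$ with probability $1/(2N)$ and $x=0$ otherwise. With probability at least $3/8$, there is a global minimum $\widehat\theta$ of $\widehat{\mathcal L}$ over $\mathcal B$ with $\widehat\alpha>0$, $\widehat\gamma=\Gamma$, and $K(\widehat\theta)\ge\Gamma R/(5N)$.*

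**Proof.** All the $x_i$ vanish with probability at least $1/2$. Since $M^*=0$, the labels are independent of the $x_i$, and each differs from $\sim$ with probability $3/(3+e^R)<1/6$. By Markov's inequality, the frequency $\widehat p$ of $\sim$ exceeds $1/3$ with probability at least $3/4$. Both events occur with probability at least $3/8$.

In that case, $\widehat{\mathcal L}$ depends only on $(\alpha,\beta)$ and attains its minimum over $[0,R]\times[-R,0]$. Its derivative in $\alpha$ at $\alpha=0$ is $1/(3+e^\beta)-\widehat p<0$, so a minimizer has $\widehat\alpha>0$. Complete it with $\widehat M=(R,-R)^\top$ and $\widehat\gamma=\Gamma$.

At $x=1$, the label $\sim$ has true probability at least $5/6$, and its loss under $\widehat\theta$ is at least $h_\parallel-h_\sim\ge(\sqrt2\,\Gamma-2)R$. The true label distribution has entropy at most $\log4$, and the contribution of $x=0$ to $K$ is non-negative. Hence, using $R,\Gamma\ge3$,

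$$
K(\widehat\theta)\ge\frac1{2N}\Big(\frac56(\sqrt2\,\Gamma-2)R-\log4\Big)\ge\frac{\Gamma R}{5N}. \qquad ∎
$$

Now fix $N$ and $\delta=1/4$. For local minima, let $\gamma_0=\Gamma\to\infty$ with $R$ fixed. The error grows linearly in $\gamma_0$, which does not appear in the published bound. For global minima, let $\Theta$ be the whole admissible box and $\Gamma=R\to\infty$. The error grows as $R^2$, whereas the published bound is $\widetilde{\mathcal O}(R)$.

## D Auxiliary Lemma

**Lemma 5 (Oscillation of the Loss).** *Suppose that, in each coordinate, $\theta,\theta'\in\mathcal B$ differ by at most $t$ times the corresponding side length of $\mathcal B$. Then $|\ell_\theta(x,y)-\ell_{\theta'}(x,y)|\le tB$ for every label $y$ and every $\|x\|\le\Lambda$.*

**Proof.** Bounding operator norms by Frobenius norms gives $\|Mx\|\le S$ and $\|(M-M')x\|\le2tS$. Hence, $h_\succ$ and $h_\prec$ change by at most $t\sqrt d\,S$, and $h_\sim$ by at most $tR$. The score $h_\parallel$ changes by at most

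$$
|\gamma-\gamma'|\,\|Mx\|+\gamma'\|(M-M')x\|+|\beta-\beta'|\le t(3\Gamma S+R).
$$

Since $R\le\sqrt d\,S$, every score changes by at most $tB/2$. Each of the two terms in Equation (1) therefore changes by at most $tB/2$. ∎
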